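# Consistency of a robust plug-in bandwidth in partly linear regression models: a short proof and a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boente and Rodriguez (2008) proposed a robust plug-in bandwidth for the partly linear model and stated that its ratio to their optimal bandwidth tends to one almost surely. We derive this result from one exact identity and the continuity of the inner product of $L^2[0,1]$. We assume that the optimal bandwidth is positive and finite, that the pilot bandwidth tends to zero, that the derivative estimates converge almost surely in $L^2$ on the range of integration, and that the constants entering the selector are estimated in a strongly consistent way. The original statement needs two corrections, a missing factor and a mismatch between two intervals, and we show that it is false without them. Our theorem contains the corrected statement. For i.i.d. errors, smooth bounded scores and uniformly consistent initial fits, Slutsky's lemma gives the required consistency of the constants.

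*AMS Subject Classification:* Primary 62F35, Secondary 62G05.

*Key words and phrases:* Partly Linear Models; Plug-in Bandwidth; Residuals; Robust Estimation; Strong Consistency.

## 1 Introduction

In a partly linear model, some covariates act linearly on the response and one acts through an unspecified smooth function. With fixed design points $t_i\in[0,1]$, the observations satisfy

$$y_i=\mathbf x_i^{\rm T}\boldsymbol\beta+g(t_i)+\epsilon_i,\qquad \mathbf x_i=\boldsymbol\phi(t_i)+\boldsymbol\eta_i,\qquad 1\le i\le n, \tag{1}$$

where $\boldsymbol\phi=(\phi_1,\dots,\phi_p)^{\rm T}$. Kernel estimators of $\boldsymbol\beta$ require a bandwidth. For least squares, Linton (1995) obtained one from a second order expansion and estimated it by a plug-in rule. Aneiros-Pérez and Quintela del Río (2002) treated autoregressive errors. Boente and Rodriguez (2008), cited below as BR, adapted the method to the robust estimator of Bianco and Boente (2004). Their main result, Theorem 3.1, asserts that the plug-in bandwidth $\widehat h$ and an explicit bandwidth $h_{opt}$ satisfy $\widehat h/h_{opt}\to1$ almost surely.

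The proof in BR is already a brief continuity argument. It uses uniform convergence of the derivative estimates to take the limit of an integral of products, and then takes the limit of each estimated constant. Our proof is also by continuity, but has fewer ingredients. We form the ratio first, so that the asymptotic variance cancels and two of the estimated quantities disappear. The integral that remains is an inner product, so neither uniform convergence nor continuity of the derivatives is needed. The same argument covers the discretized selector, for which BR give no proof.

The longer argument in BR concerns the consistency of the estimated constants (their Proposition 3.1). It uses truncation and uniform continuity for the scale, refers to another paper for the score moments and matrices, and only asserts the result for three further constants. We obtain all of them by evaluating the residuals at a random index.

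These devices are standard. A ratio identity with square integrable curvature appears, for density estimation, in Theorem 5.2 of Kabgani and Lotfian (2026). Pairing each residual with its error is familiar from the regression bootstrap; see Freedman (1981) and Sen and Sen (2014).

Read literally, Theorem 3.1 of BR is false, for two reasons. Their formula (19) omits a factor present in the quantity it estimates. Also, their formula (18) integrates over $[h,1-h]$, while their assumption A.3 controls the integrand only on $[h,1-2h]$. We restore the factor and prove the theorem for both ways of matching the intervals. For the unmatched intervals we give a necessary and sufficient condition. Numbering refers to the manuscript version of BR.

Section 2 fixes the notation for the pilot estimates. Section 3 defines the selector and states the results, and Section 4 contains final comments. The proofs are in the Appendix.

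## 2 Pilot estimates of the derivatives of order $\nu$

Fix $\nu\ge2$ and let $\phi_0=g+\boldsymbol\beta^{\rm T}\boldsymbol\phi$. Write $f_j=\phi_j^{(\nu)}$ for $0\le j\le p$ and $\mathbf f=(f_1,\dots,f_p)^{\rm T}$, so that

$$g^{(\nu)}=f_0-\boldsymbol\beta^{\rm T}\mathbf f .$$

Let $\widehat f_j$ be an estimate of $f_j$ computed with a pilot bandwidth $h=h_n>0$ and square integrable on $[h,1-h]$. Put $\widehat{\mathbf f}=(\widehat f_1,\dots,\widehat f_p)^{\rm T}$. BR suggest the kernel estimates of Boente and Rodriguez (2006) or the local polynomial $M$-estimates of Jiang and Mack (2001). As in their theorem, convergence of these estimates is a hypothesis and their construction plays no role.

Throughout we assume $h\to0$, which the original proof also uses. The letter $J$ denotes either $[h,1-h]$ or $[h,1-2h]$.

## 3 Robust plug-in choice of the bandwidth

### 3.1 Preliminaries: The optimal bandwidth

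The estimator of Bianco and Boente (2004) smooths $y$ and $\mathbf x$ with a score function $\Psi$. It then regresses one set of residuals on the other, with a score $\psi_1$ and a weight $w_2\ge0$. Let $\sigma_\epsilon$, $\sigma_0$ and $\sigma_j$ be the positive scales of $\epsilon_i$, $u_i=\epsilon_i+\boldsymbol\beta^{\rm T}\boldsymbol\eta_i$ and $\eta_{ij}$. Put $\Gamma(\mathbf x)=w_2(\|\mathbf x\|)\mathbf x$, with Jacobian $\Gamma'$, and

$$\boldsymbol\Sigma_1=E\,\Gamma(\boldsymbol\eta_1)\boldsymbol\eta_1^{\rm T},\qquad \boldsymbol\Sigma_2=E\,\Gamma(\boldsymbol\eta_1)\Gamma(\boldsymbol\eta_1)^{\rm T},\qquad \mathbf D=E\,\Gamma'(\boldsymbol\eta_1),\qquad V=\frac{E\psi_1^2(\epsilon_1/\sigma_\epsilon)}{[E\psi_1'(\epsilon_1/\sigma_\epsilon)]^2}.$$

For a fixed $\mathbf c\in\mathbb R^p$ and a kernel $K$, define

$$\sigma_{\rm R}^2=\sigma_\epsilon^2V\,\mathbf c^{\rm T}\boldsymbol\Sigma_1^{-1}\boldsymbol\Sigma_2\boldsymbol\Sigma_1^{-1}\mathbf c,\qquad \mathbf b^{\rm T}=\mathbf c^{\rm T}\boldsymbol\Sigma_1^{-1}\mathbf D,\qquad a=\Big(\frac1{\nu!}\int u^\nu K(u)\,du\Big)^2,$$

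$$B=\int_0^1(f_0-\boldsymbol\beta^{\rm T}\mathbf f)\,\mathbf b^{\rm T}\mathbf f\,dt,\qquad Q=\kappa_1\!\int K^2+\kappa_2\!\int(K*K)^2-2\kappa_3\!\int K\,(K*K).$$

Here $\kappa_1,\kappa_2,\kappa_3$ are the moment constants of Section 3.2 of BR. For Theorem 3.1 below they may be any real numbers with $Q>0$.

With $A_1=aB/\sigma_{\rm R}$ and $A_2=\sigma_\epsilon^2Q/\sigma_{\rm R}^2$, the optimal bandwidth of BR is the minimizer over $s>0$ of $A_2/(ns)+ns^{4\nu}A_1^2$, that is,

$$h_{opt}^{4\nu+1}=\frac{A_2}{4\nu A_1^2n^2}=\frac{\sigma_\epsilon^2\,Q}{4\nu a^2B^2n^2}. \tag{2}$$

We assume throughout that these expressions define a positive finite number. In particular, $\boldsymbol\Sigma_1$ is nonsingular, $aB\ne0$ and $Q>0$. BR motivate (2) by an expansion of the mean square error. Their consistency theorem concerns the explicit number (2), so we neither use nor reprove that expansion.

### 3.2 The plug-in selector

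Take estimates $\widehat{\boldsymbol\beta}$, $\widehat\sigma_\epsilon^2$, $\widehat{\boldsymbol\Sigma}_1$, $\widehat{\mathbf D}$ and $\widehat\kappa_\ell$, and form $\widehat{\mathbf b}$ and $\widehat Q$ by substitution. The selector is given by

$$\widehat h^{\,4\nu+1}=\frac{\widehat\sigma_\epsilon^2\,\widehat Q}{4\nu a^2\widehat B^2n^2},\qquad \widehat B=\int_J(\widehat f_0-\widehat{\boldsymbol\beta}^{\rm T}\widehat{\mathbf f})\,\widehat{\mathbf b}^{\rm T}\widehat{\mathbf f}\,dt. \tag{3}$$

Set $\widehat h=1$ when (3) does not define a positive finite number.

For $J=[h,1-h]$, this is the selector (17)–(19) of BR with the factor $\widehat\sigma_\epsilon^2/\widehat\sigma_{\rm R}^2$ restored in (19). Indeed, $\widehat A_1=a\widehat B/\widehat\sigma_{\rm R}$ and $\widehat A_2=\widehat\sigma_\epsilon^2\widehat Q/\widehat\sigma_{\rm R}^2$, and any positive estimate $\widehat\sigma_{\rm R}$ cancels from $\widehat A_2/\widehat A_1^2$.

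### 3.3 Strong consistency of the selector

Two conditions are enough.

**C.1.** For $0\le j\le p$, $f_j\in L^2[0,1]$ and $\int_J(\widehat f_j-f_j)^2\,dt\xrightarrow{a.s.}0$.

**C.2.** The estimates $\widehat{\boldsymbol\beta}$, $\widehat\sigma_\epsilon^2$, $\widehat{\boldsymbol\Sigma}_1$, $\widehat{\mathbf D}$, $\widehat\kappa_1,\widehat\kappa_2,\widehat\kappa_3$ are strongly consistent.

**Theorem 3.1.** *Let $h\to0$ and $0<h_{opt}<\infty$. Under **C.1** and **C.2**, the selector (3) satisfies*

$$\widehat h/h_{opt}\xrightarrow{a.s.}1 .$$

For comparison, BR assume the following.

**A.1.** $g,\phi_1,\dots,\phi_p\in C^\nu[0,1]$.

**A.2.** $\widehat{\boldsymbol\beta}\xrightarrow{a.s.}\boldsymbol\beta$, and an initial fit $\widehat g$ satisfies $\sup_{[0,1]}|\widehat g-g|\xrightarrow{a.s.}0$.

**A.3.** $\sup_{[h,1-2h]}|\widehat f_j-f_j|\xrightarrow{a.s.}0$ for $0\le j\le p$.

**A.4.** Initial fits $\widehat\phi_j$ satisfy $\sup_{[0,1]}|\widehat\phi_j-\phi_j|\xrightarrow{a.s.}0$ for $0\le j\le p$.

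**A.5.** Scale estimates $s_j$ satisfy $s_j\xrightarrow{a.s.}\sigma_j$ for $0\le j\le p$.

They also require $E\Psi'(u_1/\sigma_0)\neq0$, $E\Psi'(\eta_{1j}/\sigma_j)\ne0$, and consistent estimates of $\sigma_\epsilon^2,V,\boldsymbol\Sigma_1,\boldsymbol\Sigma_2,\mathbf D$ and the $\kappa_\ell$. Their proof specifies that this consistency is strong, so their hypotheses include **C.2**. Part a) of the next result is therefore their theorem, corrected, under a subset of their hypotheses.

**Corollary 3.1.** *Let $h\to0$ and $0<h_{opt}<\infty$, and assume **A.1**, **A.3** and **C.2**.*

*a) If $J=[h,1-2h]$, then $\widehat h/h_{opt}\xrightarrow{a.s.}1$. The same holds for $J=[h,1-h]$ if the supremum in **A.3** is taken over $[h,1-h]$.*

*b) Let $J=[h,1-h]$, with **A.3** unchanged. Let $R_n$ be the contribution of the strip $S=(1-2h,1-h]$ to the integral $\widehat B$. Then $\widehat h/h_{opt}\xrightarrow{a.s.}1$ if and only if $|B+R_n|\xrightarrow{a.s.}|B|$. It is sufficient that $\max_j\sup_S|\widehat f_j|=o(h^{-1/2})$ almost surely.*

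**Remark 3.1.** Both corrections are needed.

(i) With $\widehat A_2=\widehat Q$, as printed in (19) of BR, the selector is (3) multiplied by $(\widehat\sigma_{\rm R}/\widehat\sigma_\epsilon)^{2/(4\nu+1)}$. Under their hypotheses, with matching intervals, its ratio to $h_{opt}$ therefore tends to $(\sigma_{\rm R}/\sigma_\epsilon)^{2/(4\nu+1)}$. This limit cannot equal one for both $\mathbf c$ and $2\mathbf c$.

(ii) Take any estimates satisfying the hypotheses of BR. On $S$ only, redefine $\widehat{\mathbf f}=\widehat{\mathbf b}/h$ and $\widehat f_0=(1+\widehat{\boldsymbol\beta}^{\rm T}\widehat{\mathbf b})/h$. No hypothesis is affected. Since $B\neq0$ forces $\mathbf b\ne0$, we get $R_n=\|\widehat{\mathbf b}\|^2/h\to\infty$. Hence $\widehat h/h_{opt}\to0$ for $J=[h,1-h]$.

**Remark 3.2.** Symmetry can supply the missing strip. Suppose that the estimates computed from the reflected design $1-t_i$ are $t\mapsto(-1)^\nu\widehat f_j(1-t)$, and that **A.3** holds in the reflected model too. Then $\widehat f_j-f_j\to0$ uniformly on $[h,1-2h]\cup[2h,1-h]$. This set is $[h,1-h]$ once $h\le1/4$, so Corollary 3.1 a) applies to the range of integration used by BR.

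**Remark 3.3.** Theorem 3.1 remains true when the integral in (3) is replaced by $n^{-1}$ times the sum of the integrand over the $t_i\in J$. For this, replace **C.1** by **A.1**, $\max_j\sup_J|\widehat f_j-f_j|\xrightarrow{a.s.}0$ and $\max_i|t_i-i/n|\to0$. The last condition follows by summation from the design assumption of BR, namely $t_0=0$ and $\max_i|t_i-t_{i-1}-1/n|=O(n^{-\delta})$ for some $\delta>1$.

The rest of this section is not needed for Theorem 3.1. It verifies **C.2** for estimates built from the residuals

$$\widehat\epsilon_i=y_i-\widehat{\boldsymbol\beta}^{\rm T}\mathbf x_i-\widehat g(t_i),\qquad \widehat{\boldsymbol\eta}_i=\mathbf x_i-\widehat{\boldsymbol\phi}(t_i).$$

Write $Z_i=(\epsilon_i,\boldsymbol\eta_i)$, $\widehat Z_i=(\widehat\epsilon_i,\widehat{\boldsymbol\eta}_i)$, $\theta=(\boldsymbol\beta,\sigma_\epsilon,\sigma_0,\dots,\sigma_p)$ and $\widehat\theta=(\widehat{\boldsymbol\beta},\widehat\sigma_\epsilon,s_0,\dots,s_p)$.

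Only the form of the $\kappa_\ell$ matters. By its definition in BR, each is a polynomial in the following quantities:

- the entries of $\theta$ and $\boldsymbol\Sigma_1^{-1}$, and $\sigma_\epsilon^{-1}$;
- the reciprocals of $E\psi_1'(\epsilon_1/\sigma_\epsilon)$, $E\Psi'(u_1/\sigma_0)$ and $E\Psi'(\eta_{1j}/\sigma_j)$;
- expectations of products of $\psi_1(\epsilon_i/\sigma_\epsilon)$, $\psi_1'(\epsilon_i/\sigma_\epsilon)$, $\Psi(u_i/\sigma_0)$, $\Psi(\eta_{ij}/\sigma_j)$ and entries of $\Gamma(\boldsymbol\eta_i)$ and $\Gamma'(\boldsymbol\eta_i)$, with $i\in\{1,2\}$.

The *residual estimates* of $V,\boldsymbol\Sigma_1,\boldsymbol\Sigma_2,\mathbf D$ and $\kappa_\ell$ replace $\theta$ by $\widehat\theta$ and each expectation $EH(Z_1,Z_2,\theta)$ by $n^{-2}\sum_{i,k}H(\widehat Z_i,\widehat Z_k,\widehat\theta)$. We use the following conditions.

**C.3.** $Z_1,Z_2,\dots$ are i.i.d. The estimate $\widehat\sigma_\epsilon^2$ is the value of a functional at the empirical law of the $\widehat\epsilon_i$. This functional is weakly continuous at the law of $\epsilon_1$, where it equals $\sigma_\epsilon^2$.

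**C.4.** $\psi_1$ and $\Psi$ are bounded and have bounded continuous derivatives. The expectations whose reciprocals are listed above are nonzero.

**C.5.** $\psi_2(r)=rw_2(r)$ is continuously differentiable on $[0,\infty)$, the functions $\psi_2(r)$, $\psi_2'(r)$ and $r\psi_2'(r)$ are bounded, and $E\,w_2(\|\boldsymbol\eta_1\|)\|\boldsymbol\eta_1\|^2<\infty$.

**Proposition 3.1.** *Let $\boldsymbol\phi$ be bounded. Under **A.2** and **C.3**, $\widehat\sigma_\epsilon^2\xrightarrow{a.s.}\sigma_\epsilon^2$. If **A.4**, **A.5**, **C.4** and **C.5** also hold and $\boldsymbol\Sigma_1$ is nonsingular, then the residual estimates of $V,\boldsymbol\Sigma_1,\boldsymbol\Sigma_2,\mathbf D,\kappa_1,\kappa_2,\kappa_3$ are strongly consistent. In particular, **C.2** holds.*

## 4 Concluding Remarks

Once the asymptotic variance is cancelled, the selector depends on the pilot curves through a single inner product. Its consistency therefore follows from a vanishing integrated squared error on the range of integration, together with consistency of the remaining constants. Assumptions **A.4** and **A.5** and the conditions on the scores serve only to estimate those constants. The results compare $\widehat h$ with the bandwidth (2), and make no claim about the mean square error of the resulting estimator of $\boldsymbol\beta$.

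## P Appendix: Proofs

**Proof of Theorem 3.1.** Fix an outcome at which the limits in **C.1** and **C.2** hold. Then $\widehat{\mathbf b}\to\mathbf b$ and $\widehat Q\to Q>0$. Let $F_j$ equal $\widehat f_j$ on $J$ and zero elsewhere, and put $\mathbf F=(F_1,\dots,F_p)^{\rm T}$. In $L^2[0,1]$,

$$\|F_j-f_j\|^2=\int_J(\widehat f_j-f_j)^2+\int_{[0,1]\setminus J}f_j^2\longrightarrow0,$$

by **C.1** and because $[0,1]\setminus J$ has measure at most $3h$. The inner product is continuous, so

$$\widehat B=\big\langle F_0-\widehat{\boldsymbol\beta}^{\rm T}\mathbf F,\ \widehat{\mathbf b}^{\rm T}\mathbf F\big\rangle\longrightarrow\big\langle f_0-\boldsymbol\beta^{\rm T}\mathbf f,\ \mathbf b^{\rm T}\mathbf f\big\rangle=B\ne0. \tag{P.1}$$

Thus (3) is positive and finite for large $n$. Dividing it by (2) gives

$$\Big(\frac{\widehat h}{h_{opt}}\Big)^{4\nu+1}=\frac{\widehat\sigma_\epsilon^2}{\sigma_\epsilon^2}\cdot\frac{\widehat Q}{Q}\cdot\frac{B^2}{\widehat B^2}, \tag{P.2}$$

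and each factor on the right tends to one. $\square$

**Proof of Corollary 3.1.** a) Continuous functions belong to $L^2[0,1]$, and $\int_J(\widehat f_j-f_j)^2\le\sup_J|\widehat f_j-f_j|^2$. Hence **C.1** holds.

b) Applying (P.1) on $[h,1-2h]$ gives $\widehat B=B+R_n+o(1)$. If $\widehat B=0$ infinitely often, both conditions fail, because then $\widehat h=1$ infinitely often while $h_{opt}\to0$. Otherwise (P.2) holds for large $n$, and the ratio tends to one exactly when $|\widehat B|\to|B|$. The last assertion follows from $R_n=O(h\max_j\sup_S\widehat f_j^{\,2})$. $\square$

**Proof of Remark 3.3.** Let $F_j$ equal $\widehat f_j(t_i)$ on $((i-1)/n,i/n]$ if $t_i\in J$, and zero there otherwise. The first inner product in (P.1) is then the discretized $\widehat B$. For $0<t<1$, the point $t_{\lceil nt\rceil}$ tends to $t$ and eventually lies in $J$, so $F_j(t)\to f_j(t)$. The $F_j$ are uniformly bounded for large $n$, and therefore converge in $L^2$. Now (P.1) and (P.2) apply unchanged. $\square$

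**Proof of Proposition 3.1.** Let $P$ be the law of $Z_1$. The empirical laws of an i.i.d. sequence in a Euclidean space converge weakly to the common law with probability one (Varadarajan, 1958). Fix an outcome at which this limit and the assumed limits hold. Draw $I$ and $I'$ independently and uniformly from $\{1,\dots,n\}$. These indices are now the only source of randomness, and the law of $(Z_I,Z_{I'})$ converges weakly to $P\otimes P$.

In particular, $\boldsymbol\eta_I$ is bounded in probability. By **A.2**,

$$\widehat\epsilon_I-\epsilon_I=(\boldsymbol\beta-\widehat{\boldsymbol\beta})^{\rm T}\big(\boldsymbol\phi(t_I)+\boldsymbol\eta_I\big)+(g-\widehat g)(t_I)\longrightarrow0$$

in probability. The law of $\widehat\epsilon_I$ is the empirical law of the $\widehat\epsilon_i$. By Slutsky's lemma it converges weakly to the error law, and **C.3** gives $\widehat\sigma_\epsilon^2\to\sigma_\epsilon^2$.

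Under **A.4** and **A.5** we also have $\max_i\|\widehat{\boldsymbol\eta}_i-\boldsymbol\eta_i\|\to0$ and $\widehat\theta\to\theta$. Slutsky's lemma applied to $(\widehat Z_I,\widehat Z_{I'},\widehat\theta)$ yields

$$\frac1{n^2}\sum_{i,k}H(\widehat Z_i,\widehat Z_k,\widehat\theta)\longrightarrow\iint H(z,z',\theta)\,dP(z)\,dP(z') \tag{P.3}$$

for every $H$ that is bounded and continuous on the set where the scales are positive.

With $r=\|\mathbf x\|>0$, we have $\|\Gamma(\mathbf x)\|=\psi_2(r)$ and

$$\Gamma'(\mathbf x)=\frac{\psi_2(r)}r\,\mathbf I_p+\Big(\psi_2'(r)-\frac{\psi_2(r)}r\Big)\frac{\mathbf x\mathbf x^{\rm T}}{r^2},\qquad \Gamma'(0)=\psi_2'(0)\,\mathbf I_p .$$

By **C.5** and $\psi_2(0)=0$, the maps $\Gamma$ and $\Gamma'$ are bounded and continuous, and $\|\mathbf x\|\,\|\Gamma'(\mathbf x)\|$ is bounded. Together with **C.4**, this shows that (P.3) covers every expectation to be estimated except $\boldsymbol\Sigma_1$.

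The same bounds show that $M(\mathbf x)=\Gamma(\mathbf x)\mathbf x^{\rm T}$ has a bounded derivative, so it is Lipschitz. Hence

$$\widehat{\boldsymbol\Sigma}_1=\frac1n\sum_iM(\widehat{\boldsymbol\eta}_i)=\frac1n\sum_iM(\boldsymbol\eta_i)+o(1),$$

which tends to $\boldsymbol\Sigma_1$ almost surely by the strong law of large numbers. Finally, $V$ and the $\kappa_\ell$ are rational functions of $\theta$ and these expectations, with nonzero denominators at the true values. Their estimates therefore converge as well. $\square$
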